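# Identifiability of Comparative Deep Generative Models from Binary and Categorical Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep Generative Models (DGMs) are routinely fitted to binary and categorical data, but their identifiability theory does not cover this case. Existing proofs start by removing the observation noise, which cannot be done when the data take finitely many values. Lopez et al. (2024) hypothesized that identifiability then fails in general. We prove their hypothesis for decoders of unrestricted size, and show that the situation reverses once an architecture is fixed. For a ReLU or Leaky ReLU decoder with $n$ Gaussian latent variables and $P$ hidden-layer parameters, $O((n+\log P)\log(n+1))$ categorical features generically detect every first-order perturbation that the noiseless logits detect. One more feature turns first-order identifiability into global identifiability, for almost all weights. As a consequence, ordinary and contrastive DGMs with expanding Leaky ReLU decoders and logistic or softmax outputs are generically identifiable, under explicit conditions on the hidden units. These conditions are vacuous for one hidden layer, where the logarithmic dependence on $P$ is optimal.

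## 1 Introduction

The latent variables of a Variational Auto-Encoder (VAE) can only be interpreted if the data distribution determines them. Such guarantees now exist for models with auxiliary variables (Khemakhem et al., 2020), for piecewise affine decoders (Kivva et al., 2022), and for comparative models, which separate the variation specific to a target data set from the variation it shares with a background data set (Lopez et al., 2024). These results share a first step: the observation noise is inverted, which reveals the distribution of the decoder output. This is possible for Gaussian, Poisson and negative binomial noise.

It is not possible for the Bernoulli likelihood of the original VAE (Kingma and Welling, 2014), nor for categorical data such as genotypes and questionnaire answers. The distribution of $d$ binary features consists of only $2^d$ numbers. As Lopez et al. (2024) report, a proof for categorical observations was withdrawn from Khemakhem et al. (2020), who left the question as a conjecture. Lopez et al. gave counterexamples with two Bernoulli features, and hypothesized non-identifiability for every observation model with finite support.

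We show that the answer depends on the size of the decoder. If the competing decoder may be arbitrarily large, every injective ground truth has an entangled competitor. Within a fixed architecture, a number of features logarithmic in the number of parameters can suffice for exact and global identifiability. The competitor is allowed to have arbitrary weights, and we assume neither anchor features nor sparsity. To our knowledge, this is the first exact identifiability theorem for deep decoders with continuous latent variables and finitely many categorical observations.

Section 2 introduces the model, Section 3 presents the theory, and Section 4 examines how many features are needed. Related work is discussed in Appendix A, and the remaining appendices contain the proofs.

## 2 Background

### 2.1 Contrastive Analysis with Categorical Observations

The latent variable $\omega=(z,s)\in\mathbb R^p\times\mathbb R^q$ has dimension $n=p+q$. It is a standard Gaussian vector $Z$ in the *target* data set. In the *background* data set, $s$ is set to zero. The case $q=0$ is the ordinary VAE.

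Fix $\rho(t)=\max(t,\alpha t)$ with $0\le\alpha<1$, and widths $k_1,\dots,k_L$ with $k_1\ge n$. The hidden layers, which we call the *trunk*, are
$$h^0=\omega,\qquad a^\ell=W_\ell h^{\ell-1}+c_\ell,\qquad h^\ell=\rho(a^\ell).$$
Let $P$ be the total number of entries of the $W_\ell$ and $c_\ell$. Write $h=h^L$, $k=k_L$ and $\bar h=(1,h)$.

The output layer is $V=(v_1,\dots,v_d)$, where $v_j=(b_j,w_j)\in\mathbb R^{C\times(1+k)}$ contains biases and weights. The mixing function is $f=(u_1,\dots,u_d)$, with logits $u_j=v_j\bar h$. Given $\omega$, the features $x_j\in\{0,\dots,C\}$ are independent, and $x_j=c$ with probability $\sigma_c(u_j)$, where
$$\sigma_0(t)=\frac1{1+e^{t_1}+\dots+e^{t_C}},\qquad \sigma_c(t)=e^{t_c}\sigma_0(t)\quad(c\ge1).$$
For $C=1$, this is the Bernoulli likelihood with logistic link.

### 2.2 Identifiability of Noiseless Models

Throughout, piecewise affine maps are continuous and have finitely many pieces. We use the following result, which is Theorem 1 of Lopez et al. (2024) in the form given by its proof, and which rests on Kivva et al. (2022).

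**Noiseless identifiability.** *Let $f,\tilde f$ be injective and piecewise affine on $\mathbb R^n$. If their outputs have the same target and background distributions, then $\tilde f(z,s)=f(O_1z,O_2s)$ for orthogonal matrices $O_1,O_2$.*

In particular, $\tilde f$ is *subspace disentangled*: $f^{-1}\circ\tilde f$ acts separately on $z$ and on $s$.

## 3 A Theory of Identifiability for Categorical Observations

### 3.1 A General Counterexample

We first confirm the hypothesis of Lopez et al. in the function class of their theorem.

**Proposition 1 (Decoders of unrestricted size).** *Let $p,q\ge1$. Consider any observation model with finite support whose probabilities are $C^1$ functions of the decoder output. For every injective piecewise affine $f$, there is an injective piecewise affine $\tilde f$ that yields the same target and background distributions and is not subspace disentangled.*

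The proof appears in Appendix B.2. From now on, the architecture is fixed.

### 3.2 Silent Perturbations and Rigid Trunks

We start by removing the continuous symmetries of the model. Rotate the latent space so that the first $n$ rows of $W_1$ form a lower triangular matrix. The background latent variable becomes $\Pi Z$, for an orthogonal projection $\Pi$ of rank $p$. Then rescale the hidden units, layer by layer, so that each incoming vector (bias included) has norm one. A zero incoming vector is replaced by any admissible one, with zero outgoing weights.

The normalized trunk and $\Pi$ form a parameter $\theta$ in a manifold $\Theta$, which is a product of spheres and a Grassmannian. Its dimension is at most $P$. Every model of the architecture is represented in
$$\mathcal M_d=\Theta\times\mathbb R^{dC(k+1)}.$$
Normalization is a submersion outside a null set. Statements about almost every point of $\mathcal M_d$ therefore hold for Lebesgue-almost all original weights.

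Let $\Psi(\theta,V)$ list the probabilities of all outcomes in both data sets. If we fix the slope ($1$ or $\alpha$) of every unit, each pre-activation becomes an affine function of $\omega$, which we call a *local form*. Let $\Theta_0$ be the set where no local form vanishes at the origin. It is open and has full measure, and over it the logits are $C^1$ functions of the parameters with values in $L^2$ (Appendix B.1). Dots denote derivatives along a tangent vector.

**Definition 1 (Silent perturbation).** A perturbation $\dot u\in L^2$ of a random vector $u$ is *silent* if $\mathbb E[\nabla\psi(u)\cdot\dot u]=0$ for every $C^1$ function $\psi$ with bounded gradient. A tangent vector to $\mathcal M_d$ is silent if it perturbs the logits silently in both data sets.

**Definition 2 (Rigid trunk).** A parameter $\theta\in\Theta_0$ is *$r$-rigid* if, for some output layer with $r$ logits, the only silent tangent vector is zero.

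Rigidity is a first-order property of the noiseless model. We verify it in Section 3.4.

### 3.3 Reduction to the Noiseless Setting

Set $m=\min(k,2n+1)$ and
$$d_0=3m\log_2(2m)+12\,(2+\ln m)\log_2(P+1)=O\big((n+\log P)\log(n+1)\big).$$

**Theorem 1 (Local reduction).** *Let $d\ge d_0$. For every $\theta\in\Theta_0$ and almost every $V$, the kernel of $D\Psi(\theta,V)$ consists exactly of the silent tangent vectors.*

The proof appears in Appendix C. When the biases tend to $-\infty$, the probabilities become values of the Laplace transform of $h$ at subset sums of the output weights. Logarithmically many weights generate a large grid of such sums.

**Theorem 2 (Global reduction).** *Let $d\ge1+\max(r,d_0)$. For almost every $(\theta,V)\in\mathcal M_d$ such that $\theta$ is $r$-rigid, and for every $(\tilde\theta,\tilde V)\in\mathcal M_d$,*
$$\Psi(\tilde\theta,\tilde V)=\Psi(\theta,V)\quad\Longrightarrow\quad \tilde u\overset{d}{=}u\ \text{ in both data sets}.$$

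The proof appears in Appendix D and has three parts. If competitors exist on a set of positive measure, Theorem 1 forces their trunk to stay fixed while the true output layer varies. A symmetry of mixed derivatives then makes the correspondence between the two output layers affine. Finally, the differential equations satisfied by the probabilities show that it matches biases with biases. The two models therefore agree under every shift of the biases, and these shifts allow us to invert the noise.

### 3.4 Identifiability Result for Leaky ReLU Decoders

Call the trunk *expanding* if $\alpha>0$ and $n\le k_1\le\dots\le k_L$. We consider two conditions.

* **(a)** The pre-activation of every hidden unit takes both signs.
* **(b)** For every unit of a layer $\ell\ge2$, there is a chain of activation regions of the first $\ell-1$ layers, with consecutive regions sharing a facet, such that its pre-activation takes both signs on each region, and every unit of layer $\ell-1$ switches across one of the shared facets.

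Condition (a) excludes units that act linearly. Condition (b) is vacuous for one hidden layer.

**Proposition 2 (Rigidity).** *Almost every expanding trunk satisfying (a) is $k$-rigid. Almost every expanding trunk satisfying (b) is $m$-rigid.*

**Theorem 3 (Identifiability Theorem).** *Fix an expanding architecture. Consider weights that satisfy (a) with $d\ge1+\max(k,d_0)$, or (b) with $d\ge1+d_0$. For almost all such weights, every decoder $\tilde f$ of this architecture that yields the same categorical target and background distributions satisfies*
$$\tilde f(z,s)=f(O_1z,O_2s)$$
*for orthogonal matrices $O_1,O_2$.*

Both proofs appear in Appendix E. Injectivity of $\tilde f$ is not assumed. For $q=0$, the theorem identifies an ordinary Bernoulli or categorical VAE up to an orthogonal transformation of its latent space.

## 4 Impact of the Number of Features

The logarithm in $d_0$ cannot be removed.

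**Proposition 3 (Lower bound).** *Let $L=1$, $\alpha>0$ and $2n+1\le d\le\log_{C+1}k$. Every parameter in an open dense subset of $\mathcal M_d$ has a competitor with the same categorical distributions and different logit distributions.*

The proof appears in Appendix E. For one hidden layer and fixed $n$ and $C$, the threshold beyond which the model is generically identifiable is therefore of order $\log P$.

The upper bound also reaches realistic sizes. The single-cell experiment of Lopez et al. (2024) uses $n=20$, two hidden layers of width 128, and 2,000 features. These sizes give $P=19{,}200$ and $d_0<1{,}758$, so Theorem 3 covers a Leaky ReLU model of that size with binary features.

The results have three limitations. Theorems 2 and 3 do not treat competitors from a larger architecture. They are generic statements and do not describe the exceptional weights. They also concern population distributions, and give no bound on the sample size.

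## 5 Conclusion

Observation noise with finite support destroys identifiability over all piecewise affine mixing functions. Within a fixed architecture, logarithmically many categorical features generically retain all first-order information about the logit distribution, and for rigid trunks they determine it globally. Gaussian-prior DGMs for discrete data, including contrastive ones, can thus have the same guarantees as their noiseless versions. The main remaining question is whether this persists when the learned network is larger than the true one, but of bounded size.

# Appendices

## A Related Work

**Identifiability of DGMs.** Wu (2026) relaxes the continuity and injectivity assumptions of Kivva et al. (2022) for Gaussian mixture priors. Moran and Krishnan (2026) treat multi-study models with anchor features, under Gaussian and negative binomial noise. We address the earlier step of recovering the noiseless distribution from finitely supported observations.

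**Discrete observations.** Allman et al. (2009) showed that logarithmically many binary features generically identify a latent class model. Their proof uses the finite rank of the probability tensor, which is not available for continuous latent variables. The closest recent result is that of Cui and Xu (2026), who consider linear logits and an unspecified prior. They show that equivalent models agree up to a rotation and an error of order $\exp(-c\log^2d)$. We obtain exact equality at finite $d$ for deep decoders, with a Gaussian prior.

**Borrowed ideas.** Passing from first-order to global uniqueness by adding one component is inspired by work on secant varieties (Casarotti and Mella, 2023). The symmetry used in Lemma 5 is an analogue of the equation of John (1938). Differential equations for Gaussian integrals over polyhedra were studied by Koyama (2015). Condition (b), and the recovery of weights from crossing kinks, follow Rolnick and Kording (2020).

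## B Preliminary Results

### B.1 Regularity

The value of a local form at the origin is a nonzero linear function of the incoming vector of its unit. Hence $\Theta_0$ is open and has full measure.

In either data set, $h$ is a piecewise affine function of $Z$, so it has all exponential moments. It is locally Lipschitz in $\theta$, with constant $O(1+|Z|)$. For $\theta\in\Theta_0$, almost surely no pre-activation vanishes, and $h$ is then smooth near $\theta$. By dominated convergence, $\theta\mapsto h\in L^2$ is $C^1$ on $\Theta_0$. Thus $\Psi$ is locally Lipschitz on $\mathcal M_d$, is $C^1$ over $\Theta_0$, and is $C^\infty$ in $V$.

We use two standard facts.

**(F1)** For $\eta\in L^2$, the function $y\mapsto\mathbb E[\eta e^{y\cdot h}]$ is entire, and it vanishes identically only if $\mathbb E[\eta\mid h]=0$. By Fourier inversion and approximation, a perturbation $\dot u$ of an affine image $u$ of $h$ is silent if and only if $\mathbb E[(\tau\cdot\dot u)e^{\tau\cdot u}]=0$ for all $\tau$.

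**(F2)** Each derivative of $\sigma_c$ is bounded and holomorphic on $\{\max_i|\operatorname{Im}t_i|<1\}$. Expectations of products of such derivatives, multiplied by an integrable variable, are therefore analytic in the biases.

Because $h$ can be unbounded, (F2) does not give analyticity in the weights, and we never assume it.

**Lemma 1.** *If $\theta$ is $r$-rigid, then for almost every output layer with at least $r$ logits, the only silent tangent vector is zero.*

*Proof.* For the layer given by Definition 2, finitely many of the equations in (F1) have only the zero solution. A corresponding minor is entire in the output layer, so it is nonzero almost everywhere. For a larger layer, apply this to every subset of $r$ logits. ∎

The same minor shows that having no nonzero silent vector is an open condition.

### B.2 Proof of Proposition 1

Let $U$ be an open ball on which $f$ is affine and which avoids $\{s=0\}$. Let $\pi(\omega)$ be the vector of outcome probabilities given $\omega$. Let $\Xi$ be the infinite-dimensional space of piecewise affine vector fields with compact support in $U$, and set
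$$R=\{\mathbb E[D\pi(Z)\xi(Z)]:\xi\in\Xi\}.$$
If $c\perp R$, then $\nabla(c\cdot\pi)=0$ on $U$, so $c\cdot\pi$ is constant there.

When $\xi\in\Xi$ has Lipschitz constant less than one, $\mathrm{id}+\xi$ is a homeomorphism that fixes the complement of $U$. It follows that
$$\Delta(\xi)=\mathbb E[\pi(Z+\xi(Z))-\pi(Z)]\in R.$$
Restrict $\Delta$ to a subspace of dimension $\dim R+1$ that $D\Delta(0)$ maps onto $R$. The implicit function theorem gives a small $\xi\ne0$ with $\Delta(\xi)=0$.

Then $\tilde f=f\circ(\mathrm{id}+\xi)$ matches both distributions. A map that acts separately on $z$ and $s$, and is the identity outside a bounded set, is the identity. Hence $\tilde f$ is not subspace disentangled. ∎

## C The Local Reduction

### C.1 Interpolation on Grids

For an integer $T\ge1$, put $T_1=T$ and $T_l=\lfloor(l-1)T^{1/(l-1)}\rfloor$ for $l\ge2$.

**Lemma 2.** *Let $\mathcal F$ be a space of real analytic functions on $\mathbb R^m$ of dimension at most $T$. Let $X=X_1\times\dots\times X_m$, where $X_l\subset(0,\infty)$ has $T_l$ elements. For almost every $m\times m$ matrix $g$, no nonzero element of $\mathcal F$ vanishes on $gX$.*

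*Proof.* The minors of the evaluation matrix are analytic in $g$, so it suffices to find one suitable $g$. Choose a basis of $\mathcal F$ whose lowest-order homogeneous Taylor terms are linearly independent. Replacing $g$ by $\varepsilon g$ and letting $\varepsilon\to0$ reduces the problem to the span of these terms. This span is a direct sum of spaces $\mathcal F_D$ of forms of degree $D$.

We use Galligo's theorem (Eisenbud, 1995, Theorems 15.18, 15.20 and 15.23). In characteristic zero, after a generic linear change of variables, the set of lexicographic leading monomials of a homogeneous ideal is closed under replacing a factor $t_l$ by $t_i$ with $i<l$. Apply it in degree $D$ to the ideal generated by each $\mathcal F_D$, and choose bases with distinct leading monomials. Rescaling $t_l$ by $\lambda^{a_l}$, with $a_1\gg\dots\gg a_m$ and $\lambda\to\infty$, reduces the problem to these monomials.

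There are at most $T$ of them, so the exponent of $t_1$ takes at most $T_1$ values. If $t_l$ occurs with exponent $e$, where $l\ge2$, the closure property gives
$$T\ge\binom{e+l-1}{l-1}\ge\Big(\frac{e+l-1}{l-1}\Big)^{l-1},$$
so $e+1\le T_l$. By Descartes' rule of signs, any $T_l$ distinct powers are linearly independent on $X_l$. Taking tensor products shows that our monomials are independent on $X$. ∎

### C.2 Proof of Theorem 1

Silent vectors lie in the kernel by definition. We prove the converse in each data set separately.

In this proof, $i$ indexes individual logits $u_i=b_i+w_i\cdot h$. We number them so that $u_1,\dots,u_m$ belong to distinct features. A set $S$ of logits is *admissible* if its members belong to distinct features. We write $b_S,w_S,\dot u_S$ for sums over $S$, and $\Psi_S$ for the probability that all the corresponding classes occur.

**Step 1: A space of perturbations.** Both silence and $\dot\Psi_S$ depend on $\dot u$ only through $\mathbb E[\dot u\mid h]$. Let $\mathcal V$ be spanned by the coordinates of $\bar h$ and the conditional expectations, given $h$, of their derivatives in $\theta$. Then $\dim\mathcal V\le(P+1)^2$, and we may assume that every $\dot u_i$ lies in $\mathcal V$.

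**Step 2: Lifting silent perturbations.** Differences of points in the support of $h$ lie in finitely many linear subspaces of dimension at most $m$. Almost every $\Lambda\in\mathbb R^{m\times k}$ is surjective and is injective on each of them. Fix such a $\Lambda$ and put $y=\Lambda h$.

Then $h=\chi(y)$ for a Lipschitz map $\chi$, which we extend to $\mathbb R^m$. Adding $\Lambda^+(\mathrm{id}-\Lambda\chi)$, where $\Lambda^+$ is a right inverse, we may assume $\Lambda\chi=\mathrm{id}$.

Let $\mathcal K\subset\mathcal V^m$ be the space of silent perturbations of $y$. Let $\chi_\varepsilon$ be mollifications of $\chi$. For $\dot y\in\mathcal K$, the variables $\xi_\varepsilon=D\chi_\varepsilon(y)\dot y$ are bounded in $L^2$ and satisfy
$$\Lambda\xi_\varepsilon=\dot y,\qquad\mathbb E[\nabla\psi(\chi_\varepsilon(y))\cdot\xi_\varepsilon]=0$$
for every test function $\psi$. A weak limit $\xi(\dot y)$ is therefore an $h$-measurable silent perturbation of $h$, with $\Lambda\xi(\dot y)=\dot y$. We choose it on a basis of $\mathcal K$ and extend linearly.

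Let $\mathcal V'$ be spanned by $\mathcal V$ and the coordinates of all the $\xi(\dot y)$. Then
$$\dim\mathcal V'\le(1+km)\dim\mathcal V\le T:=(P+1)^4.$$

Take $w_l=\Lambda^\top g_l$ for $l\le m$, where the $g_l$ are the columns of an invertible matrix $g$. Consider the linear map $\dot u\mapsto(\dot\Psi_S)_S$ on
$$\mathcal D=\mathcal V^m\times(\mathcal V')^{dC-m}.$$
Its kernel contains the silent perturbations $\dot u_i=w_i\cdot\xi(\dot y)$, which form a space of dimension $\dim\mathcal K$. It suffices to show that the kernel has dimension at most $\dim\mathcal K$, for almost all $g$, remaining weights and biases. Fubini's theorem in $\Lambda$ then gives the statement for almost every $V$.

**Step 3: The exponential limit.** As all biases tend to $-\infty$, dominated convergence shows that $e^{-b_S}\dot\Psi_S$ tends to the left side of
$$\mathbb E\big[\dot u_S\,e^{w_S\cdot h}\big]=0,\qquad S\text{ admissible}.\tag{1}$$
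Suppose that, for one choice of $g$ and of the remaining weights, the solutions of (1) in $\mathcal D$ have dimension at most $\dim\mathcal K$. A minor that witnesses this is entire in these variables, so it is nonzero almost everywhere. Wherever it is nonzero, the corresponding minor of the original system is nonzero for very negative biases. By (F2), it is then nonzero for almost all biases. We therefore need only one such choice.

**Step 4: A dyadic configuration.** Let $R_l=1+\lfloor\log_2T_l\rfloor$. Then
$$3\sum_{l=1}^mR_l\le3m\log_2(2m)+3(2+\ln m)\log_2T=d_0.$$
We can thus assign to logits from distinct features three copies of each vector
$$2^a\Lambda^\top g_l,\qquad 1\le l\le m,\quad0\le a<R_l,$$
with $w_1,\dots,w_m$ among them. Set all other weights to zero. Choose $g$ outside the null sets arising in the finitely many applications of Lemma 2 below.

Let $\dot u\in\mathcal D$ solve (1). Take $(S_1,S_2)$ to be one of the following pairs:

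* one copy of a vector, and another copy of it;
* two copies of a vector, and one copy of its double;
* one logit with zero weight, and the empty set.

In each case $w_{S_1}=w_{S_2}=\Lambda^\top gt^0$ for some $t^0\ge0$, and at least one copy of every vector belongs to an unused feature. Subsets of these unused copies realize $\Lambda^\top gt$ for every $t\in X=\prod_l\{1,\dots,T_l\}$.

Adjoin such a subset to both $S_1$ and $S_2$, and subtract the two equations (1). With $\eta=\dot u_{S_1}-\dot u_{S_2}\in\mathcal V'$, this gives
$$\mathbb E[\eta e^{\tau\cdot y}]=0\qquad\text{for }\tau\in g(t^0+X).$$
By Lemma 2, the equality holds for all $\tau$. Since $\eta$ is a function of $y$, it is zero.

Consequently, $\dot u_i=2^a\dot u_l$ on every copy of $2^a\Lambda^\top g_l$, and $\dot u_i=0$ on the other logits. Define $\dot y\in\mathcal V^m$ by $\dot u_l=g_l\cdot\dot y$ for $l\le m$. It determines $\dot u$, and (1) yields
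$$\mathbb E[(\tau\cdot\dot y)e^{\tau\cdot y}]=0\qquad\text{for }\tau\in gX.$$
These functions of $\tau$ lie in a space of dimension at most $m\dim\mathcal V\le T$. Lemma 2 and (F1) give $\dot y\in\mathcal K$, which is the required bound. ∎

## D The Global Reduction

A smooth function is *flat* at a point if all its derivatives vanish there, including its value. We write $F\simeq G$ when $F-G$ is flat at the point under consideration.

### D.1 Two Lemmas about One Feature

Here $v=(b,w)\in\mathbb R^{C\times(1+k)}$, a point $v^0=(b^0,w^0)$ is fixed, and expectations refer to the target data set.

**Lemma 3.** *Let $\eta\in L^2$ be a function of $h$. If $\mathbb E[\eta\,\sigma_1(v\bar h)]$ is flat at $v^0$, then $\eta=0$.*

*Proof.* Differentiate in the first row of $w$, with multi-index $\beta$, and set $w=w^0$. The result is analytic in $b$ and flat at $b^0$, so it vanishes for all $b$. Multiply it by $e^{-b_1}$ and let all biases tend to $-\infty$. This gives $\mathbb E[\eta h^\beta e^{w_1^0\cdot h}]=0$ for every $\beta$, and (F1) concludes. ∎

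The next lemma recovers the bias directions from a Taylor series, in a way that is invariant under affine changes of the variable $v$.

**Lemma 4.** *Assume that the coordinates of $\bar h$ are linearly independent. Let $F(v)=\mathbb E\,\sigma_0(v\bar h)$. Let $\mathcal A$ be the space of differential operators $A$ with polynomial coefficients such that $AF$ is flat at $v^0$. A direction $e$ satisfies $[\partial_e,\mathcal A]\subset\mathcal A$ if and only if its weight component is zero.*

The commutator $[\partial_e,A]$ is obtained by differentiating the coefficients of $A$ along $e$.

*Proof.* For $\zeta\in\mathbb C^C$, set $M_\zeta(v)=\mathbb E\,e^{\zeta^\top v\bar h}$. Write $A=\sum_\nu b^\nu A_\nu$, where the coefficients of $A_\nu$ depend only on $w$. We first prove that
$$A\in\mathcal A\iff A_\nu M_\zeta=0\ \text{ for all }\nu\text{ and }\zeta.\tag{2}$$

If the right side holds, Fourier inversion gives $A_\nu\,\mathbb E\psi(v\bar h)=0$ for $\psi\in C_c^\infty$. A cutoff extends this to $\psi=\sigma_0$.

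Conversely, let $A\in\mathcal A$. By (F2), $\partial_w^\beta AF(b,w^0)=0$ for all $b$ and $\beta$. With $Y=\sum_ce^{t_c}$, we have
$$\sigma_0(t)=\sum_{i=0}^J(-Y)^i+(-Y)^{J+1}\sigma_0(t),$$
and every derivative of the last term is $O(Y^{J+1})$. Write $A_\nu M_\zeta=e^{\zeta\cdot b}N_\nu(\zeta,w)$. For some nonzero constants $c_\iota$ and some $K$, we obtain
$$\sum_{\iota\in\mathbb N^C,\ |\iota|\le J}\ \sum_\nu c_\iota\,b^\nu e^{\iota\cdot b}\,\partial_w^\beta N_\nu(\iota,w^0)=O\big((1+|b|)^Ke^{(J+1)\max_cb_c}\big).$$
Along each line $b+t\mathbf 1$, the left side is a combination of $1,e^t,\dots,e^{Jt}$ with polynomial coefficients. Letting $t\to-\infty$ shows that it vanishes identically. By linear independence of the functions $b^\nu e^{\iota\cdot b}$, each entire function $N_\nu(\iota,\cdot)$ is flat at $w^0$, and is therefore zero.

Now $N_\nu$ is a finite sum of polynomials in $(\zeta,w)$ multiplied by entire functions of $\zeta^\top w$. Fix the value of $\zeta^\top w$ and the rows $w_2,\dots,w_C$, and solve for $w_1$. Then $N_\nu$ becomes a rational function of $\zeta$ that vanishes at all positive integer points. It is therefore zero, which proves (2).

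By (2), bias directions have the stated property. The directions with this property form a vector space, so it remains to exclude a nonzero weight direction $e$. By symmetry, assume that its first row $e_1$ is nonzero.

We claim that some nonzero polynomial $Q$ satisfies
$$\mathbb E\big[Q(y,e_1\cdot h)\,e^{y\cdot h}\big]=0\qquad\text{for all }y.\tag{3}$$
Indeed, $\mathbb E e^{y\cdot h}$ is a finite sum of integrals
$$I_\Gamma(y)=\int_\Gamma e^{y\cdot(J\omega+c)}e^{-|\omega|^2/2}\,d\omega$$
over polyhedra $\Gamma$, up to a constant. By the divergence theorem, $\nabla I_\Gamma$ equals $(c+JJ^\top y)I_\Gamma$ plus a constant-coefficient combination of integrals of the same form over the facets. The $\mathbb R[y]$-module generated by the finitely many face integrals is thus closed under differentiation. The successive derivatives of $\mathbb Ee^{y\cdot h}$ along $e_1$ are therefore linearly dependent over $\mathbb R[y]$, which is (3).

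Choose $Q(y,x)$ of minimal degree in $y$, and let $D$ be its degree in $x$. Write $\zeta_1^DQ(\zeta^\top w,x)$ as a polynomial in $w$, $\zeta$ and $\zeta_1x$. Replace $\zeta_c$ by $\partial_{b_c}$ and $\zeta_1x$ by $e_1\cdot\nabla_{w_1}$, placing derivatives on the right. By (3), the resulting operator $A$ annihilates every $M_\zeta$, so $A\in\mathcal A$.

If $[\partial_e,A]\in\mathcal A$, then (2) with $\zeta=(1,0,\dots,0)$ shows that $e_1\cdot\nabla_yQ$ also satisfies (3). By minimality, it is zero. Fix $y$ with $Q(y,\cdot)\ne0$, and apply (3) at $y+te_1$:
$$\mathbb E\big[Q(y,e_1\cdot h)\,e^{y\cdot h}e^{t\,e_1\cdot h}\big]=0\qquad\text{for all }t.$$
A combination of derivatives at $t=0$ gives $\mathbb E[Q(y,e_1\cdot h)^2e^{y\cdot h}]=0$. The continuous function $e_1\cdot h$ thus takes finitely many values, so it is constant. This contradicts the independence of the coordinates of $\bar h$. ∎

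### D.2 Models with Contact of Infinite Order

Let $\Psi_{-j}$ denote the probabilities after feature $j$ is deleted.

**Lemma 5.** *Let $d\ge3$. Let $\phi$ be smooth near $V^0$, with $\Psi(\theta,V)\simeq\Psi(\tilde\theta,\phi(V))$ at $V^0$. Assume that, at both $(\theta,V^0)$ and $(\tilde\theta,\phi(V^0))$, every $\Psi_{-j}$ is an immersion in the remaining output parameters. Then these two models have the same logit distributions.*

*Proof.* The immersion hypothesis implies that $D\phi(V^0)$ is invertible. It also implies that the coordinates of $\bar h$, and those of $H=(1,\tilde h)$, are linearly independent on $\mathbb R^n$. Steps 1 to 3 use the target data set in their expectations.

**Step 1: The features separate.** Differentiating the identity for $\Psi_{-l}$ in $v_l$ gives $D\Psi_{-l}\,\partial_{v_l}\phi_{-l}\simeq0$. Hence $\partial_{v_l}\phi_j\simeq0$ for $j\ne l$. After a flat modification, $\phi(V)=(\phi_1(v_1),\dots,\phi_d(v_d))$, where each $\phi_j$ is a local diffeomorphism.

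**Step 2: Each $\phi_j$ is affine to infinite order.** Take distinct features $j,l,i$, and write $\sigma=(\sigma_1,\dots,\sigma_C)$. Differentiate
$$\mathbb E\big[\sigma(v_j\bar h)\otimes\sigma(v_l\bar h)\ \sigma_1(v_i\bar h)\big]$$
in $v_j$ along a rank-one matrix $ax^\top$, and in $v_l$ along $a'x'^\top$. The result involves $x,x'$ only through the factor $(x\cdot\bar h)(x'\cdot\bar h)$, so it is symmetric in them. The same symmetry holds to infinite order for the competitor.

Put $G_j^H(v)=\phi_j(v)H$. In the antisymmetric part of the competitor's expression, apply Lemma 3, in the variable $\phi_i(v_i)$, to each Taylor coefficient in $(v_j,v_l)$. This removes the expectation. Since $D\sigma$ is invertible everywhere, we obtain
$$\partial_{ax^\top}G^H_j\otimes\partial_{a'x'^\top}G^H_l\ \simeq\ \partial_{ax'^\top}G^H_j\otimes\partial_{a'x^\top}G^H_l.\tag{4}$$
This holds almost surely, and by continuity for every $H$ in the support.

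The map $G_l^H$ is a submersion. For a suitable $a'$, some coordinate of $\partial_{a'x^\top}G_l^H(v_l^0)$ therefore has the form $\eta_H\cdot x$ with $\eta_H\ne0$. Taking $x\perp\eta_H$ and $x'=\eta_H$ in (4) gives $\partial_{ax^\top}G_j^H\simeq0$. Thus the Taylor series of $G_j^H(v)$ depends only on $v\eta_H\in\mathbb R^C$.

Distinct points $H,H'$ of the support are linearly independent, so $(G_j^H,G_j^{H'})$ has rank $2C$. Hence $\eta_H$ and $\eta_{H'}$ are not parallel.

The support is a connected finite union of polyhedra and is not a single point. Each of its points $H$ is therefore an endpoint of a nontrivial segment $[H,H']$ in the support. With $H''$ the midpoint,
$$G_j^H+G_j^{H'}=2G_j^{H''}.$$
Take the Hessian of any coordinate of this identity. As formal series, its three terms have the form $B\otimes\eta\eta^\top$, with $B$ a $C\times C$ matrix of series and with three pairwise nonparallel vectors $\eta$. The three matrices $\eta\eta^\top$ are linearly independent, so each term vanishes. Since the support spans $\mathbb R^{k+1}$, we get $D^2\phi_j\simeq0$. We may replace $\phi_j$ by its affine part.

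**Step 3: Biases correspond to biases.** The functions $F$ and $\tilde F$ of Lemma 4 satisfy $F\simeq\tilde F\circ\phi_j$. An invertible affine change of variables preserves flatness and polynomial coefficients, and sends $\partial_e$ to $\partial_{(D\phi_j)e}$. By Lemma 4, $D\phi_j$ maps the bias directions to themselves, through some matrix $E_j\in\mathbb R^{C\times C}$.

**Step 4: Inverting the noise.** In each data set and for each outcome $x$, we now have
$$\mathbb E\prod_j\sigma_{x_j}(u_j+t_j)=\mathbb E\prod_j\sigma_{x_j}(\tilde u_j+E_jt_j)\tag{5}$$
to infinite order at $t=0$. By (F2), it holds for all $t$.

Since $e^{-2|u|}\le\sigma_c(u+t)/\sigma_c(t)\le e^{2|u|}$, we have, uniformly in $t\in\mathbb R^C$,
$$\log\frac{\mathbb E\sigma_c(u_j+t)}{\mathbb E\sigma_0(u_j+t)}=t_c+O(1).$$
The marginals of (5) therefore show that $E_jt-t$ is bounded, so $E_j=I$.

Let $\epsilon_{jc}=\gamma_{jc}-\gamma_{j0}$, where the $\gamma_{jc}$ are independent standard Gumbel variables, independent of the logits. For $x=0$, the two sides of (5) are the distribution functions of $u+\epsilon$ and $\tilde u+\epsilon$ at $-t$. The characteristic function of $\epsilon$ is a product of values of the Gamma function and has no zeros. Hence $u\overset d=\tilde u$. ∎

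### D.3 Proof of Theorem 2

Call two parameters *competitors* if they have the same image under $\Psi$.

**Step 1: Competitors are regular.** Let $N=\dim\mathcal M_{d-1}$. Let $\mathcal I\subset\mathcal M_{d-1}$ be the open set where $\theta\in\Theta_0$ and $D\Psi$ is injective. By Theorem 1 and Lemma 1, it contains almost every point with an $r$-rigid trunk.

Let $\mathcal E\subset\mathcal M_{d-1}$ be any null set. The map $\Psi$ is locally Lipschitz, and its $N$-dimensional Jacobian vanishes almost everywhere on $\mathcal I^c\cup\mathcal E$. By the area formula, the image of this set has $N$-dimensional Hausdorff measure zero. On $\mathcal I$, the map $\Psi$ is locally bi-Lipschitz. Therefore,
$$\text{for almost every point of }\mathcal I,\text{ all its competitors lie in }\mathcal I\setminus\mathcal E.\tag{6}$$

Let $\mathcal J\subset\mathcal M_d$ be the open set of points that fall in $\mathcal I$ whichever feature is deleted. By (6), almost every point with an $r$-rigid trunk lies in $\mathcal J$, together with all its competitors.

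Cover $\mathcal J$ by countably many open sets $U\subset\mathcal J$ such that $\Psi$ is an embedding on $U$, and each $\Psi_{-j}$ is injective on the corresponding projection of $U$.

Suppose that the theorem fails. By Fubini's theorem, there are $\theta$, one set $U$, and a set $B$ of output layers of positive measure with the following property. For $V\in B$, the point $(\theta,V)$ lies in $\mathcal J$ and has a competitor $(\tilde\theta(V),\tilde V(V))\in U$ with different logit distributions. The sets involved are measurable, as projections of $\sigma$-compact sets.

**Step 2: The competing trunk is constant.** If $V,V'\in B$ differ only in feature $j$, they have the same $\Psi_{-j}$. The choice of $U$ then gives $\tilde\theta(V)=\tilde\theta(V')$.

Choose a cube in which $B$ has relative measure greater than $1-1/(d+1)$. Draw $V,V'$ independently and uniformly from it, and pass from $V$ to $V'$ by replacing one feature at a time. Each of the $d+1$ resulting points is uniform, so with positive probability they all lie in $B$. By Fubini's theorem, $\tilde\theta(V)$ equals a constant $\tilde\theta$ on a set $B'\subset B$ of positive measure.

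**Step 3: Contact of infinite order.**  Let $V^0\in B'$ be a density point. The smooth immersion $\Psi(\tilde\theta,\cdot)$ has a smooth local left inverse near $\tilde V(V^0)$. Composing it with $\Psi(\theta,\cdot)$ gives a smooth map $\phi$. Because $\Psi$ embeds $U$, we have $\phi(V)=\tilde V(V)$ for $V\in B'$ near $V^0$.

The smooth function $\Psi(\theta,V)-\Psi(\tilde\theta,\phi(V))$ thus vanishes on a set of density one at $V^0$. It is flat there, since a lowest nonzero Taylor term would make it nonzero in an open cone near $V^0$. By Lemma 5, the two models have the same logit distributions. This contradicts $V^0\in B$. ∎

## E Identifiability of Leaky ReLU Decoders

### E.1 Proof of Proposition 2

Outside a null set, $\theta\in\Theta_0$, all the $W_\ell$ are injective, the triangular block of $W_1$ is invertible, and all local forms are nonconstant. We may also assume that local forms of distinct units never define the same hyperplane. Indeed, the form of the later unit (or of either one, within a layer) is the image of its incoming vector under a linear map of rank at least two, and the other form does not depend on that vector.

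These hyperplanes cut $\mathbb R^n$ into chambers, and at most one unit switches across each wall. Every unit switches somewhere, under either (a) or (b). Hence the coordinates of each $\bar h^\ell$ are linearly independent.

Take a generic output layer with $k$ logits in case (a), or $m$ logits in case (b). The trunk is injective, and so is $f$, by the first paragraph of Step 2 in Appendix C.2. Across a wall where a unit with local form $a$ switches, the two affine formulas for $f$ satisfy
$$f_+-f_-=\kappa\,a\tag{7}$$
identically in the parameters. The vector $\kappa$ is independent of $\omega$, and is nonzero for our generic output layer. Consider a silent tangent vector.

**Step 1: The perturbation is a rotation.** On a chamber, write $f=J\omega+c$. Since $f$ is an embedding, we can use test functions supported near the image of any interior point. They show that $\dot f=J\xi$, with $\xi$ affine and $\operatorname{div}\xi=\omega\cdot\xi$. Comparing coefficients gives $\xi=B\omega$, with $B$ antisymmetric.

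In particular, the constant terms of $f_\pm$ have zero derivative. Evaluating (7) at the origin, where $a(0)\ne0$, gives $\dot\kappa\in\mathbb R\kappa$. Both $J_+B_+-J_-B_-$ and $J_+-J_-$ therefore have range in $\mathbb R\kappa$, and so does $J_-(B_+-B_-)$. Thus $B_+-B_-$ is antisymmetric of rank at most one, so it is zero. Where no unit switches, the two formulas coincide.

A single $B$ therefore serves all chambers. In the unnormalized parameter space, subtract the variation $\dot W_1=W_1B$. We are left with $\dot f=0$.

**Step 2: The remainder rescales the units.**

*Case (a).* Set $a^{L+1}=f$, and suppose that $\dot a^{\ell+1}=0$. The weight matrix of layer $\ell+1$ is injective, so there are constants with
$$\rho'(a_i^\ell)\,\dot a_i^\ell=c_{i0}+\sum_lc_{il}h_l^\ell.$$
Near a wall where unit $l\ne i$ switches, every term except the $l$-th is affine. Hence $c_{il}=0$. Near a wall where unit $i$ switches, the affine function $\dot a_i^\ell-c_{ii}a_i^\ell$ equals $c_{i0}$ on one side and $c_{i0}/\alpha$ on the other. Hence $c_{i0}=0$.

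Subtracting infinitesimal rescalings of layer $\ell$ gives $\dot a^\ell=0$, and does not affect later pre-activations. By downward induction, all the $\dot a^\ell$ vanish. Linear independence of the coordinates of each $\bar h^\ell$ then shows that all remaining weight and bias variations vanish.

*Case (b).* Differentiating (7) shows that $\dot a\in\mathbb Ra$ at every switch. After subtracting rescalings, the first layer has zero variation.

Suppose that this holds for all layers below $\ell$. For a unit of layer $\ell$ with incoming vector $v$, the function $\dot a=\dot v\cdot\bar h^{\ell-1}$ is continuous. It is a multiple of $a$ on each region of the chain. The multiplier $c$ is the same on consecutive regions, because $a$ does not vanish identically on their shared facet. Thus $(\dot v-cv)\cdot\bar h^{\ell-1}=0$ along the chain. Every unit of layer $\ell-1$ switches alone somewhere on the chain, so $\dot v=cv$.

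We subtract this rescaling and continue upward. Finally, $\dot V\bar h=0$ gives $\dot V=0$.

**Step 3: Normalization and background.** The original variation of the weights is the sum of the rotation $B$ and of rescalings. The unit-norm constraints force the rescalings to vanish, layer by layer. The triangular constraint makes $B$ lower triangular, so $B=0$.

It remains to treat $\Pi$. The origin is interior to a chamber. In the background data set, use test functions with $\psi(f(\omega))=\varphi(\omega)\,e\cdot\omega$, where $\varphi$ is supported near the origin and $e\perp\operatorname{range}\Pi$. Silence gives $\mathbb E[\varphi(\Pi Z)\,e\cdot\dot\Pi Z]=0$, and hence $(I-\Pi)\dot\Pi\Pi=0$. This block determines a tangent vector to the Grassmannian, so $\dot\Pi=0$. ∎

### E.2 Proof of Theorem 3

Since $m\le d_0$, Proposition 2 and Theorem 2 give equality of the logit distributions in both cases. In $\mathcal M_{d-1}$, the parameters with a non-injective mixing function form a null set $\mathcal E$. By (6), for almost every ground truth under consideration, it and all its competitors are injective. The noiseless identifiability theorem of Section 2.2 concludes the proof. ∎

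### E.3 Proof of Proposition 3

By Proposition 2 and Lemma 1, the parameters with no nonzero silent vector form an open set of full measure. Near each of them, finitely many expectations of functions of the logits define an immersion. Distinct nearby parameters therefore have distinct logit distributions.

On the other hand, $\Psi$ has only $2(C+1)^d\le2k<\dim\mathcal M_d$ coordinates. Its rank is locally constant on an open dense set. On that set, the constant rank theorem gives a nonconstant curve of competitors through every point. ∎
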